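\documentclass[10pt]{article}
\usepackage[textheight=9in,textwidth=5.5in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathpazo}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\gr{\mathcal{G}}
\newcommand\gauss{\mathcal{N}}
\newcommand\ve{\varepsilon}
\newcommand\pa{\mathrm{pa}}
\newcommand\sign{\operatorname{sign}}
\newcommand\sech{\operatorname{sech}}

\title{\textbf{Cyclic Causal Models Are Identifiable from Unknown Noisy Measurements Without Interventions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regulatory systems contain feedback, and instruments record them with error. The existing guarantee for nonlinear cyclic models under additive measurement noise needs a known measurement matrix and an intervention of known variance on every node, and it returns a Markov equivalence class. We show that saturation of the mechanisms can replace the interventions. For Gaussian exogenous noise and any directed graph, one observational distribution determines the graph and every mechanism. No faithfulness or genericity is assumed, and the measurement errors may have arbitrary unknown laws. Under a further condition that only cyclic systems can satisfy, the measurement matrix is identified as well. In a natural subclass with out-degree at most $k$, the graph is determined by $2k$ unknown measurements, however many nodes it has. For the benchmark model $X=\tanh(WX)+Z$ we find the exact equivalence class for generic weights, and recover the graph on $d$ nodes from $O(\log d)$ samples. The main tool is a Hamilton--Jacobi equation, satisfied asymptotically by the moment generating function, whose coefficients are the unknown noise precisions.
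\end{abstract}

\section{Introduction}

A causal model predicts how a system responds to perturbations. In gene regulation and cell signaling, two features make such a model hard to learn: the variables influence each other in loops, and they are seen only through noisy instruments. The difficulties compound. Measurement error destroys conditional independences, while feedback removes the causal order along which the error might be peeled off one node at a time.

\citet{reclaim} recently treated both features in one framework, RECLAIM. It first calibrates the instrument, using a known measurement matrix and an intervention of known variance on each node. It then maximizes a penalized likelihood, whose population maximizer is shown to lie in the interventional Markov equivalence class of the true graph. Its authors single out the need for interventions as a key limitation, and leave open the learning of the measurement system.

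We resolve both identifiability questions for \emph{saturating} mechanisms, whose response to each input levels off. This is the usual shape of a regulatory response. The idea is that an extreme value of an effect constrains its causes but leaves their measurement errors untouched. Exponential reweighting of observational data can therefore do the work of a calibration experiment.

\subsection{Related Works}

\paragraph{Cyclic causal discovery.}
Observational identifiability with cycles is best understood for linear non-Gaussian models \citep{lacerda,dai}. For nonlinear models with Gaussian noise, \citet{mooij} prove generic identifiability for two directly observed variables. Likelihood methods for larger nonlinear systems use interventions \citep{nodags,scout}. See \citet{ni} for a recent review.

\paragraph{Measurement error and deconvolution.}
Results for acyclic graphs include \citet{zhang17}, who study linear models and note that error and exogenous noise cannot be separated at a sink, \citet{saeed}, who recover a Markov equivalence class, and \citet{zhangli}, who intervene on every node. \citet{schennach} identify a single regression of known direction without side information. \citet{gassiat} deconvolve a multivariate signal from unknown independent errors when its tails are strictly lighter than Gaussian. Our first step adapts their Hadamard factorization argument. Our signals have Gaussian tails, so this argument leaves a Gaussian component undetermined, and removing that ambiguity is the main task.

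\paragraph{Unknown measurement systems.}
Identifying latent causal variables usually takes interventions on all of them \citep{squires,buchholz}. From noiseless observational data, \citet{welch} identify acyclic nonlinear Gaussian models up to mixing with upstream layers; they do not assume bounded mechanisms. \citet{compressed} design sensing matrices for graph recovery from compressed measurements.

\paragraph{Identification from tails.}
Using extreme values for identification goes back at least to \citet{chamberlain}, and \citet{gnecco} use them to order linear heavy-tailed models. The link between Laplace asymptotics, the Hopf--Lax formula and Hamilton--Jacobi equations is classical \citep{evans}. We use it in reverse, to read the Hamiltonian from the solution.

\subsection{Contributions}

\begin{itemize}
\item Every saturating model, on any directed graph, is identifiable from noisy observational data (Theorem~\ref{thm:main}). So are almost all sufficiently wide $\tanh$ networks, and an open dense set of bounded mechanisms (Theorem~\ref{thm:generic}).
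\item If every node acts as a switch for another, the measurement matrix can be unknown too. Under stronger conditions the graph is identified from far fewer measurements than nodes (Theorem~\ref{thm:blind}).
\item For the model used in the experiments of \citet{reclaim}, the graph is always identified, and we determine exactly when generic weights are (Theorem~\ref{thm:tanh}). A pairwise test recovers the graph from $O(\log d)$ samples (Theorem~\ref{thm:sample}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:setup} defines the models. Section~\ref{sec:main} gives the nonparametric results, Section~\ref{sec:tanh} treats the benchmark, and Section~\ref{sec:discussion} discusses limitations. Complete proofs are in the appendix.

\section{Problem Setup}\label{sec:setup}

\subsection{Structural Causal Model}

A \emph{model} is a pair $(f,\Omega)$ that defines a random vector $X\in\R^d$ by
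\[
X=f(X)+Z,\qquad Z\sim\gauss(0,\Omega),\qquad \Omega=\mathrm{Diag}(\omega_1,\dots,\omega_d)\succ0 .
\]
Its graph $\gr$ has the edge $j\to i$ when $f_i$ depends on $x_j$. A \emph{root} has no parents and a \emph{sink} has no children. All models are subject to the following assumption.

\begin{assume}\label{as:model}
The map $f$ is bounded and $C^1$, no $f_i$ depends on $x_i$, and $T=\mathrm{id}-f$ is a bijection with $T$ and $T^{-1}$ Lipschitz.
\end{assume}

The last requirement holds for every contraction. With $\varphi_\omega$ the $\gauss(0,\omega)$ density, $X$ has density
\begin{equation}\label{eq:density}
p_X(x)=J(x)\prod_{k}\varphi_{\omega_k}\big(x_k-f_k(x)\big),
\end{equation}
where $J=|\det\nabla T|$ is continuous and lies between two positive constants.

\begin{condition}[Saturation]
The map $f$ is \emph{saturating} if it extends continuously to the cube $[-\infty,\infty]^d$. It is \emph{regularly saturating} if moreover, for each $j$, $x_j\,\partial_jf(x)\to0$ as $|x_j|\to\infty$, uniformly in the other coordinates.
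\end{condition}

Any smooth function of finitely many logistic or $\tanh$ responses to single inputs is regularly saturating. Examples are $W\tanh(x)$, and sums and products of Hill functions written in log-concentrations. Monotonicity is not required. The map $\tanh(Wx)$ is in general not saturating, and is treated in Section~\ref{sec:tanh}.

\subsection{Measurement System}

We observe $Y=AX+\ve\in\R^p$, where $\ve$ is independent of $X$ and has unknown law. The errors are called \emph{Gaussian} if $\ve$ is Gaussian with any covariance matrix. They are called \emph{independent} if $\ve_1,\dots,\ve_p$ are mutually independent with arbitrary laws. When $A$ is known we consider two channels:
\begin{enumerate}
\item \textbf{Additive noise}: $A=I$, with independent errors.
\item \textbf{Linear measurements}: $A$ has full column rank, with Gaussian errors.
\end{enumerate}
These contain the two channels of \citet{reclaim}. Unknown $A$ is treated in Section~\ref{sec:blind}.

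Two models are \emph{equivalent} if they produce the same law of $Y$ through the same channel, possibly with different error laws. Primes always mark the second model. Two ambiguities cannot be avoided. A constant can be moved between $X$ and $\ve$, which replaces $f$ by its \emph{shift} $f(\cdot-c)+c$. Also, Gaussian noise can be moved between the error and the exogenous noise of a sink. We therefore call a model \emph{identifiable} if every equivalent model has, after a shift, $f'=f$ and $\omega'_j=\omega_j$ at every non-sink $j$. The second model need only satisfy Assumption~\ref{as:model}.

\medskip\noindent\textbf{Goal.} \emph{Recover the model, and if possible $A$, from the observational law of $Y$ alone.}

\section{Identification Without Interventions}\label{sec:main}

We first extract from the law of $Y$ a function $K$ that is free of the errors. We then read the variances $\omega_j$ from the growth of $K$, and finally the mechanisms from the latent density.

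\subsection{Removing the Measurement Errors}

Put $F=f\circ T^{-1}$, so that $X=Z+F(Z)$, and let $M(t)=\E e^{t\cdot X}$. A Gaussian change of mean gives
\begin{equation}\label{eq:K}
K(t)\triangleq\log M(t)-\tfrac12t^\top\Omega t=\log\E\exp\big(t\cdot F(Z+\Omega t)\big).
\end{equation}
In particular $K(t)=O(|t|)$.

\begin{prop}\label{prop:reduce}
Suppose that $AX+\ve$ and $A'X'+\ve'$ have the same law, and that one of the following holds:
(i) both errors are Gaussian;
(ii) both errors are independent and $A=A'=I$;
(iii) both errors are independent, $A,A'$ have full column rank, and $f,f'$ are regularly saturating.
Then $K'(A'^\top t)=K(A^\top t)+c\cdot t$ for some $c\in\R^p$.
\end{prop}

The proof is in Appendix~\ref{app:reduce}. Thus equivalent models have $K'=K$ after a shift. Conversely, if $K'=K$, then $X+\gauss(0,\Omega')$ and $X'+\gauss(0,\Omega)$ have the same law. The next lemma shows that only the variances remain to be found.

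\begin{lemma}\label{lem:mech}
The function $K$ does not depend on the variances at sinks. If $K'=K$ and $\omega'_j=\omega_j$ at every non-sink of $f$, then $f'=f$.
\end{lemma}

\begin{proof}
If $j$ is a sink, then $T(x+ae_j)=T(x)+ae_j$, so $F$ does not depend on $z_j$. The first claim follows from \eqref{eq:K}. For the second we may therefore take $\Omega=\Omega'$. Then $M=M'$, so $p_X=p_{X'}$. By \eqref{eq:density}, for fixed $x_{-i}$,
\[
f_i(x_{-i})=\lim_{x_i\to\infty}\frac{\omega_i\log p_X(x)+x_i^2/2}{x_i},
\]
and the same formula holds for $f'_i$.
\end{proof}

\subsection{Recovering the Noise Variances}

Write $q_j=1/\omega_j-1/\omega'_j$. Fix a node $i$, a partition of the other nodes into sets $R$ and $U$, a value $x_R$, and a sign. For $u,s\in\R^U$ and $r,\ell>0$ define
\begin{equation}\label{eq:V}
g(u)=\pm f_i(x_R,\Omega_Uu),\qquad
V_r(\ell,s)=\sup_u\Big\{g(ru)-\frac{|u-s|_\Omega^2}{2\ell}\Big\},
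\end{equation}
where $|u|^2_\Omega=\sum_{j\in U}\omega_ju_j^2$. Define $V'_r$ in the same way from $(f',\Omega')$.

\begin{prop}\label{prop:hj}
Suppose that $K'=K$ and that $q_j=0$ for all $j\in R$.
\begin{enumerate}
\item[(a)] $V_r-V'_r\to0$ pointwise as $r\to\infty$.
\item[(b)] If, for some $\ell$, $V_r(\ell,\cdot)$ converges near $s_0$ to a function that is differentiable at $s_0$ with gradient $\nu$, then
\begin{equation}\label{eq:null}
\sum_{j\in U}q_j\,\nu_j^2=0 .
\end{equation}
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:hj}. Formula \eqref{eq:V} is the Hopf--Lax solution of $\partial_\ell V=\frac12\sum_j(\partial_jV)^2/\omega_j$, and part (a) says that its limit is shared by the two models. Each gradient of the limit then gives a linear equation for the precisions. These equations take over the role of the calibration equations that \citet{reclaim} obtain from interventions.

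\subsection{Known Measurement Matrix}

\begin{theorem}\label{thm:main}
Every saturating model is identifiable. More precisely, if $f$ is saturating and $K'=K$, then $f'=f$ and $\omega'_j=\omega_j$ at every non-sink $j$.
\end{theorem}

\begin{proof}[Proof (sketch)]
Suppose that a node with $q_j\ne0$ has a child $i$. Put into $R$ all nodes other than $i$ whose variances agree. For a suitable $x_R$ and sign, saturation makes the limit of $V_r$ equal to a nonconstant diagonal quadratic on some open set. Equation \eqref{eq:null} then forces one more variance to agree, which is a contradiction. Appendix~\ref{app:main} gives the full proof.
\end{proof}

In the additive channel the law of $\ve_j$ is then determined at each non-sink too, because the characteristic function of $X_j$ has isolated zeros. Theorem~\ref{thm:tanh} will show that ``saturating'' cannot be weakened to ``bounded''. Bounded counterexamples are, however, exceptional.

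\begin{theorem}\label{thm:generic}
Fix a directed graph $\gr$ and any $\Omega$.
\begin{enumerate}
\item[(a)] Let each $f_i$ be a fully connected $\tanh$ network in $x_{\pa(i)}$, of any depth, whose first hidden layer has at least $|\pa(i)|$ units. For almost all network parameters satisfying Assumption~\ref{as:model}, the model is identifiable.
\item[(b)] Among the maps $f$ that satisfy Assumption~\ref{as:model} and have graph contained in $\gr$, the identifiable ones contain a set that is open and dense for the norm $\|f\|_\infty+\|\nabla f\|_\infty$.
\end{enumerate}
\end{theorem}

\subsection{Unknown Measurement Matrix}\label{sec:blind}

Call two corners of $[-\infty,\infty]^d$ \emph{$j$-adjacent} if they differ only in coordinate $j$. For saturating $f$, node $j$ is a \emph{switch} if $f$ differs at some pair of $j$-adjacent corners. An edge $j\to i$ is \emph{strict} if $f_i$ differs at every such pair. In $f(x)=W\tanh(x)$, for example, every edge is strict and every non-sink is a switch.

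\begin{theorem}\label{thm:blind}
Let two saturating models, on $d$ and $d'$ nodes, give the same law of $Y$ through unknown matrices $A$ and $A'$.
\begin{enumerate}
\item[(a)] Let $A,A'$ have full column rank. Suppose that both errors are Gaussian, or that both are independent and $f,f'$ are regularly saturating. If every node of $f$ is a switch, then $d'\ge d$. After permuting, rescaling and shifting the coordinates of $X'$, the first $d$ columns of $A'$ form $A$, $f'=(f,0)$, and $\omega'_j=\omega_j$ for $j\le d$. Any extra nodes are thus isolated.
\item[(b)] Let both errors be Gaussian. Suppose that in each model every node has between $1$ and $k$ children, every edge is strict, and every set of at most $2k$ columns of the measurement matrix is linearly independent. Then $d'=d$ and, after relabeling, the graphs coincide and the columns of $A$ and $A'$ agree up to scale.
\end{enumerate}
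\end{theorem}

The proof is in Appendix~\ref{app:blind}. Part (a) recovers the measurement matrix, the graph and all mechanisms from one distribution. Its hypothesis excludes sinks, so only cyclic graphs satisfy it. Some such hypothesis is needed, since two sinks scaled to equal noise variance can be rotated into each other. Part (b) applies to generic $A$ with $p=2k$ rows, for any $d$. Hence $p\ge d$ is not necessary for identifying the graph.

\subsection{Consistency of the Observational Score}

For each graph $\gr$, let $\mathcal P_\gr$ be a weakly compact set of laws of $Y$, generated through a fixed channel with known $A$ by models with graph contained in $\gr$. Suppose that the true law $P^*$ lies in $\mathcal P_{\gr^*}$, where $\gr^*$ is the true graph. With no interventions, the population score of RECLAIM is, up to a constant,
\[
\mathcal S(\gr)=-\inf_{P\in\mathcal P_\gr}\mathrm{KL}(P^*\,\|\,P)-\lambda|\gr| .
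\]

\begin{corollary}
If the true model is covered by Theorem~\ref{thm:main}, \ref{thm:generic} or \ref{thm:tanh}(a), then $\gr^*$ is the unique maximizer of $\mathcal S$ for all small $\lambda>0$.
\end{corollary}

\begin{proof}
The infimum is attained, by lower semicontinuity. By the cited theorems it is positive unless $\gr\supseteq\gr^*$. There are finitely many graphs, so for small $\lambda$ those not containing $\gr^*$ score below $\gr^*$. Strict supergraphs pay a larger penalty.
\end{proof}

\section{The Tanh Benchmark}\label{sec:tanh}

A \emph{tanh model} has $f(x)=\tanh(Wx)$, where $W=(w_{ij})$ has zero diagonal, rows $w_i$ and columns $c_j$. Call $W$ \emph{generic} if no two nonzero rows agree up to sign, and a minor vanishes only when the zero pattern of $W$ forces it to. This holds for almost all weights on any graph.

\begin{theorem}\label{thm:tanh}
Consider a tanh model $(W,\Omega)$ with graph $\gr$.
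\begin{enumerate}
\item[(a)] The graph of every equivalent model contains $\gr$. In particular, equivalent tanh models have the same graph.
\item[(b)] Let $W$ be generic. A tanh model $(W',\Omega')$ is equivalent to $(W,\Omega)$ if and only if $W'\Omega'=W\Omega$, $\omega'_j=\omega_j$ at every node that is neither a root nor a sink, and
\begin{equation}\label{eq:roots}
\sum_{j\ \mathrm{root}}q_j\,\omega_j^2\,c_jc_j^\top=0 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tanh}. For generic $W$, every weight on a cycle is therefore identified. All of $W$ is identified among tanh models exactly when the matrices $c_jc_j^\top$ of the non-isolated roots are linearly independent. The smallest failure is the collider $1\to3\leftarrow2$.

The graph can also be estimated, and each edge needs only the two measurements at its ends.

\begin{theorem}\label{thm:sample}
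Let a tanh model be observed through the additive channel. Suppose that, for a known $B\ge1$, $\|w_i\|_1\le B$, nonzero weights have $|w_{ij}|\ge1/B$, $\omega_j\in[1/B,B]$, and $\E e^{\tau\ve_j}\le e^{B\tau^2/2}$ for all real $\tau$. Put $s=80B^7$, $\lambda=10s$ and, for $i\ne j$,
\[
\Gamma_{ij}=\min_{\sigma=\pm s}\ \log\frac{\E e^{\lambda Y_i+\sigma Y_j}}{\E e^{\lambda Y_i}\,\E e^{\sigma Y_j}} .
\]
Then $\Gamma_{ij}\le-6s$ if $j\to i$ is an edge, and $\Gamma_{ij}\ge-3s$ otherwise. Consequently $\gr$ can be recovered with probability $1-\delta$ from $N=e^{O(B^{15})}\log(d/\delta)$ observational samples, in time $O(Nd^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:sample}.

\section{Discussion and Conclusion}\label{sec:discussion}

For saturating mechanisms, interventions are not needed to separate feedback from measurement noise. When every node is a switch, knowledge of the instrument is not needed either.

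The results assume bounded mechanisms and independent Gaussian exogenous noise, and the proofs depend on the tails of that noise. Except for Theorem~\ref{thm:sample}, they concern the population distribution. The constant in that theorem is far too large for practical use, and we report no experiments, so interventions may still reduce the sample size greatly. Sharp rates, unbounded mechanisms and non-Gaussian exogenous noise remain open here.

\appendix

\section{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}

For $\theta\in\R^d$ with no zero entry, let $\infty\theta$ be the corner of $[-\infty,\infty]^d$ with the signs of $\theta$.

The function $K'(A'^\top t)-K(A^\top t)$ is $O(|t|)$ and vanishes at $0$, so it suffices to show that it is a polynomial. In case (i) this follows by comparing the two expressions for $\log\E e^{t\cdot Y}$. For the other cases put $\tilde M(t)=M(A^\top t)$ and $\tilde M_l(\tau)=\tilde M(\tau e_l)$. These are entire functions of order at most two.

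\paragraph{Step 1: $\tilde M$ does not vanish identically on any complex hyperplane $\{t_l=\tau\}$.}
Suppose first that column $j$ of $A$ equals $\alpha e_l$, as always happens in case (ii). Since $A^\top$ is onto, it maps the hyperplane onto $\{\theta_j=\alpha\tau\}$. If $M$ vanished there, the finite complex measure $S\mapsto\E[e^{\alpha\tau X_j}1\{X_{-j}\in S\}]$ would have zero Fourier transform, and so would be zero. But it integrates the bounded function $e^{-\alpha\tau f_j}$ to $\E e^{\alpha\tau Z_j}\ne0$.

Otherwise we are in case (iii), and there is a real $t^0$ with $t^0_l=0$ such that $\theta=A^\top t^0$ has no zero entry. Put $\zeta=\tau A^\top e_l$ and $F_r(z)=F(z+r\Omega\theta)$. By a change of mean, $\tilde M(rt^0+\tau e_l)$ is a nonzero multiple of
\[
\E\exp\big(r\theta\cdot(F_r(Z)-F_r(0))+\zeta\cdot(Z+F_r(Z))\big).
\]
For small $c>0$ and $|z|\le cr$, all coordinates of $T^{-1}(z+r\Omega\theta)$ are of order $r$. Regular saturation then gives $r|F_r(z)-F_r(0)|\le o(1)|z|$. For $|z|>cr$ the same quantity is $O(|z|)$, by boundedness. By dominated convergence, the expectation tends to $\exp(\zeta^\top\Omega\zeta/2+\zeta\cdot f(\infty\theta))\neq0$. This proves the claim, and the same argument applies to $\tilde M'$.

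\paragraph{Step 2: factorization.}
We follow \citet{gassiat}. Near the origin all characteristic functions are nonzero, so $\tilde M/\tilde M'$ is a product of functions of single coordinates for small imaginary $t$. By analytic continuation,
\[
\tilde M(t)\prod_l\tilde M'_l(t_l)=\tilde M'(t)\prod_l\tilde M_l(t_l)\qquad\text{on }\mathbb C^p .
\]
Given $l$ and $\tau$, Step 1 provides a point with $t_l=\tau$ at which every factor other than $\tilde M_l$ and $\tilde M'_l$ is nonzero. Varying $t_l$ shows that these two vanish to the same order at $\tau$. By Hadamard's factorization theorem, $\tilde M'_l/\tilde M_l$ is the exponential of a polynomial. Hence so is $\tilde M'/\tilde M$. \qed

\section{Proof of Proposition~\ref{prop:hj}}\label{app:hj}

For any set $R$ on which $q$ vanishes, with complement $S$, define
\begin{equation}\label{eq:m}
m(x_R,t)=e^{-t^\top\Omega_St/2}\int e^{t\cdot x_S}p_X(x)\,dx_S,\qquad t\in\R^S .
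\end{equation}
This function is continuous in $x_R$. Its Laplace transform in $x_R$ is $\exp(K(t_R,t)+t_R^\top\Omega_Rt_R/2)$, which is the same for both models. Therefore
\begin{equation}\label{eq:mm}
m=m'.
\end{equation}

\paragraph{Part (a).}
Here $S=U\cup\{i\}$. For fixed $x_R$, boundedness of $f$ and \eqref{eq:density} give
\[
p_X(x)=\varphi_{\omega_i}(x_i-f_i(x))\exp\big(-\tfrac12x_U^\top\Omega_U^{-1}x_U+O(1+|x_U|)\big)
\]
uniformly in $x_i$. All feedback from node $i$ is absorbed in the error term. Take $t_i=\pm r^2\ell$ and $t_U=rs$, integrate out $x_i$, and substitute $x_U=r\Omega_Uu$:
\[
m=r^{|U|}\int\exp\big(r^2b_r(u)+O(1+r|u|)\big)\,du,\qquad b_r(u)=\ell g(ru)-\tfrac12|u-s|^2_\Omega .
\]
Note that $\max b_r=\ell V_r(\ell,s)$. As $g$ is bounded, there is a ball independent of $r$ that contains all maximizers and outside which $b_r\le\max b_r-|u-s|_\Omega^2/4$. Hence $\log m\le r^2\max b_r+O(r)$. Near that ball $b_r$ is $O(r)$-Lipschitz, so integrating within distance $r^{-3}$ of a maximizer gives $\log m\ge r^2\max b_r-O(r)$. The same bounds hold for $m'$, and \eqref{eq:mm} gives $V_r-V'_r=O(1/r)$.

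\paragraph{Part (b).}
The maximizers in \eqref{eq:V} lie within a bounded distance of $s$. So $V_r(\ell,\cdot)$ and $V'_r(\ell,\cdot)$ are bounded and Lipschitz, uniformly in $r$. By (a) and the Arzel\`a--Ascoli theorem, along a subsequence they converge locally uniformly to one bounded Lipschitz function $v$, with $\nabla v(s_0)=\nu$. Since
\[
\min_y\Big\{\frac{|u-y|_\Omega^2}{\ell}+\frac{|y-s_0|^2_\Omega}{h}\Big\}=\frac{|u-s_0|_\Omega^2}{\ell+h},
\]
we have $V_r(\ell+h,s_0)=\sup_y\{V_r(\ell,y)-|y-s_0|_\Omega^2/2h\}$ for $h>0$, and likewise for $V'_r$. These suprema may be restricted to a fixed ball. Passing to the limit and using (a) at $\ell+h$,
\[
\sup_y\Big\{v(y)-\frac{|y-s_0|^2_\Omega}{2h}\Big\}=\sup_y\Big\{v(y)-\frac{|y-s_0|^2_{\Omega'}}{2h}\Big\}.
\]
As $v$ is Lipschitz, the maximizers are within $O(h)$ of $s_0$. The left side is therefore $v(s_0)+\frac h2\sum_j\nu_j^2/\omega_j+o(h)$ as $h\to0$. The right side has the same expansion with $\omega'_j$, and \eqref{eq:null} follows. \qed

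\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:generic}}\label{app:main}

\begin{lemma}\label{lem:limit}
Let $g(u)=h(n_1\cdot u,\dots,n_b\cdot u)$ with $h$ continuous on $[-\infty,\infty]^b$. Put $g_u(y)=\lim_{r\to\infty}g(ru+y)$ and $g^\infty(u)=\sup_yg_u(y)$. Then $g^\infty(u)$ depends only on the signs of the $n_k\cdot u$, and
\[
\lim_{r\to\infty}V_r(\ell,s)=\sup_u\big\{g^\infty(u)-|u-s|_\Omega^2/2\ell\big\}.
\]
\end{lemma}

\begin{proof}
In $g_u(y)$, the $k$-th argument of $h$ is $n_k\cdot y$ if $n_k\cdot u=0$, and otherwise is infinite with the sign of $n_k\cdot u$. This gives the first claim. Testing \eqref{eq:V} at $u+y/r$ gives the lower bound on the limit. For the upper bound, take maximizers $u_r$ and pass to a subsequence with $u_r\to u$. Uniform continuity of $h$ on the compact cube gives $g(ru_r)-g_u(r(u_r-u))\to0$. Hence $\limsup g(ru_r)\le g^\infty(u)$.
\end{proof}

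\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:reduce} we may assume $K'=K$. Let $D=\{j:q_j\ne0\}$. By Lemma~\ref{lem:mech} it suffices to show that $D$ contains only sinks of $f$.

Suppose that some node of $D$ has a child $i$. Take $U=D\setminus\{i\}$, and choose $x_R$ so that $g$ is not constant. Choose the sign in \eqref{eq:V} so that $g(+\infty,\dots,+\infty)<\sup g$. Apply Lemma~\ref{lem:limit} with the coordinate vectors as the $n_k$. For $s$ in the open positive orthant, the infimum of $|u-s|_\Omega^2$ over a sign pattern of $u$ is $\sum_{j\in S}\omega_js_j^2$, where $S=\{j:u_j\le0\}$. Therefore
\[
\lim_{r\to\infty}V_r(1,s)=\max_{S\subseteq U}\Big\{\gamma_S-\frac12\sum_{j\in S}\omega_js_j^2\Big\}
\]
for constants $\gamma_S$ with $\gamma_\emptyset=g(+\infty,\dots,+\infty)$ and $\gamma_U=g^\infty(0)=\sup g$.

Near the origin the maximum is not attained at $S=\emptyset$. The polynomials in the maximum are distinct, so on some open set it is attained by a single nonempty $S$. Proposition~\ref{prop:hj}(b) gives $\sum_{j\in S}q_j\omega_j^2s_j^2=0$ throughout this open set. Thus $q_j=0$ for $j\in S$, contradicting $S\subseteq D$.
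\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Assume $K'=K$, fix a node $i$ with parents in $\gr$, and take $R=\emptyset$. By Lemma~\ref{lem:mech} it suffices to show that $q$ vanishes on $\pa(i)$.

(a) Lemma~\ref{lem:limit} applies with the vectors $n=\Omega w$, where $w$ runs over the first-layer weight vectors of $f_i$. Fix one, and a point $u_0\in n^\perp$ lying on none of the other distinct hyperplanes. Then $g_{u_0}(y)=\psi(n\cdot y)$ with $\psi$ continuous on $[-\infty,\infty]$.

For almost all parameters $\psi$ is not constant. With one parent, $\psi$ is $\pm f_i$ in a rescaled variable. With more, the vectors $w$ are almost surely pairwise nonparallel, and $\psi$ arises by freezing all other first-layer units at one of finitely many sign patterns. In either case, $\psi(\infty)-\psi(-\infty)$ is an analytic function of the later layers' parameters that is not identically zero.

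Choose the sign in \eqref{eq:V} so that $\psi(-\infty)<\max\psi$. For small $\ell$ and $s$ near $u_0$, only a neighborhood of $u_0$ matters in Lemma~\ref{lem:limit}. There $g^\infty$ equals $\max\psi$ on $n^\perp$ and $\psi(\pm\infty)$ on its two sides. So for $s$ close to $u_0$ with $n\cdot s<0$,
\[
\lim_{r\to\infty}V_r(\ell,s)=\max\psi-\frac{(n\cdot s)^2}{2\ell\,n^\top\Omega^{-1}n}.
\]
The gradient is a nonzero multiple of $n$, so $\sum_jq_j\omega_j^2w_j^2=0$. By the width condition, the vectors $(w_j^2)_j$ span $\R^{\pa(i)}$ for almost all weights. Hence $q$ vanishes on $\pa(i)$.

(b) Consider the condition $\sup f_i>\limsup_{|x_{\pa(i)}|\to\infty}f_i$, which is open. It is also dense. Indeed, add to $f_i$ a small multiple $\eta$ of a fixed smooth bump of height one in $x_{\pa(i)}$, centered at a point where $f_i>\sup f_i-\eta/2$. Small $C^1$ perturbations preserve Assumption~\ref{as:model}.

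Under this condition, $g(ru)$ is close to $\sup f_i$ only if $u_{\pa(i)}=O(1/r)$, where we take the plus sign in \eqref{eq:V}. Thus $V_r(1,s)\to\sup f_i-\frac12\sum_{j\in\pa(i)}\omega_js_j^2$ for all small $s$. Now \eqref{eq:null} shows that $q$ vanishes on $\pa(i)$. Intersecting these sets over $i$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}

Let $\theta$ have no zero entry. Since $F(z)=f(z+F(z))$ and $F$ is bounded, $F(z+r\Omega\theta)\to f(\infty\theta)$ uniformly on $|z|\le r^{2/3}$. The remaining $z$ contribute at most $e^{O(r)-\eta r^{4/3}}$, with $\eta>0$, to the expectation in \eqref{eq:K} at $t=r\theta$. Hence $K(r\theta)/r\to\theta\cdot f(\infty\theta)$.

Let $a_j$ and $a'_l$ be the columns of $A$ and $A'$. Off the hyperplanes $a_j^\perp$ and $a_l'^\perp$, apply this limit to both sides of Proposition~\ref{prop:reduce}. Both limits are locally linear in $t$, and comparing gradients gives
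\begin{equation}\label{eq:walls}
Af(\infty A^\top t)+c=A'f'(\infty A'^\top t).
\end{equation}

(a) The map $A^\top$ is onto, $A$ is injective, and $j$ is a switch. So the left side of \eqref{eq:walls} jumps across a nonempty relatively open subset of $a_j^\perp$. The right side is locally constant off the hyperplanes $a_l'^\perp$. Therefore each $a_j$ is parallel to some $a'_l$, and distinct $j$ give distinct $l$.

Permuting and rescaling $X'$ preserves our assumptions, so we may suppose that the first $d$ columns of $A'$ form $A$. By Proposition~\ref{prop:reduce}, $c\cdot t=0$ whenever $A'^\top t=0$. Thus $c$ lies in the range of $A'$ and is removed by a shift of $X'$. We obtain $K'(\theta)=K(\theta_1,\dots,\theta_d)$ on $\R^{d'}$. The right side is the function \eqref{eq:K} of the saturating model $(f,0)$, obtained by adding $d'-d$ isolated nodes. No switch is a sink, so Theorem~\ref{thm:main} gives the claim.

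(b) The hyperplanes $a_j^\perp$ are distinct. Across a generic point of $a_j^\perp$, the left side of \eqref{eq:walls} jumps by $A\Delta$, where $\Delta$ is the difference of $f$ at two $j$-adjacent corners. By strictness, the support of $\Delta$ is exactly the set of children of $j$. It has between $1$ and $k$ elements, so $A\Delta\ne0$. The same holds for the second model, and hence the two families of hyperplanes coincide. After permuting and rescaling, $A'=A$. Equality of the jumps gives $A(\Delta-\Delta')=0$, where $\Delta-\Delta'$ has at most $2k$ nonzero entries. So $\Delta=\Delta'$, and $j$ has the same children in both models. \qed

\section{Proof of Theorem~\ref{thm:tanh}}\label{app:tanh}

Put $n_i=\Omega w_i$ and $v_i=w_i^\top\Omega w_i$. With $\xi\sim\gauss(0,1)$, define
\[
\Psi_v(\lambda,a)=\E\exp\big(\lambda\tanh(a+\sqrt v\,\xi)\big).
\]
We use the following fact for $v,v'>0$:
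\begin{equation}\label{eq:ratio}
\frac{\Psi_v(\lambda,a)}{\Psi_{v'}(\lambda,a')}\xrightarrow[\lambda\to\infty]{}\infty\qquad\text{if }v>v',\text{ or if }v=v'\text{ and }a>a'.
\end{equation}
Indeed, the ratio is the mean of $\varphi_v(y-a)/\varphi_{v'}(y-a')$ under the density proportional to $e^{\lambda\tanh y}\varphi_{v'}(y-a')$. Under this density $y\to+\infty$ in probability, and the integrand diverges as $y\to+\infty$.

\paragraph{Step 1: the graph and $W\Omega$.}
Take $R=\emptyset$ and the plus sign in \eqref{eq:V}. If $w_i\ne0$, Lemma~\ref{lem:limit} gives
\[
\lim_{r\to\infty}V_r(1,s)=\max\big\{-1,\ 1-\min(n_i\cdot s,0)^2/2v_i\big\}.
\]
This depends on $s_j$ whenever $w_{ij}\neq0$. For an equivalent model, suitably shifted, $V'_r$ has the same limit, so $f'_i$ depends on $x_j$. This proves (a).

Now let both models be tanh models. Both $K$ and $K'$ are even, so equivalence means $K'=K$. The last display gives $n_i/\sqrt{v_i}=n'_i/\sqrt{v'_i}$. Since $w_{ii}=0$ and $F_i(z)=\tanh(w_i\cdot z+w_i\cdot F(z))$, the value $e^{K(\lambda e_i)}$ lies between $\Psi_{v_i}(\lambda,-\|w_i\|_1)$ and $\Psi_{v_i}(\lambda,\|w_i\|_1)$. By \eqref{eq:ratio}, $v_i=v'_i$. Consequently, for every $i$,
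\begin{equation}\label{eq:tanhnull}
n_i=n'_i,\qquad\sum_jq_jn_{ij}^2=v_i-v'_i=0 .
\end{equation}

\paragraph{Step 2: variances differ only at roots and sinks.}
Change the sink variances so that they agree; this affects neither $K$ nor $W\Omega$. Let $D=\{j:q_j\ne0\}$, let $R$ be its complement, and let $\bar n_k$ be the restriction of $n_k$ to $D$. The columns of $W$ and $W'$ indexed by $R$ agree.

By \eqref{eq:tanhnull}, each nonzero $\bar n_k$ has at least two nonzero entries. By genericity and Hall's marriage theorem, a family of these vectors is dependent only if some subfamily has more members than its joint support has elements. So the nonzero $\bar n_k$ are pairwise independent. Moreover, if $k,l\in D$ are distinct parents of $i$ and $\bar n_k,\bar n_l\ne0$, then $\bar n_i,\bar n_k,\bar n_l$ are independent. Otherwise their joint support would be $\{k,l\}$, and $n_{kk}=0$ would leave $\bar n_k$ with one nonzero entry.

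Fix $i$ with $\bar n_i\ne0$, and fix $x_R$. Choose $\theta\in\bar n_i^\perp\subset\R^D$ with $\bar n_k\cdot\theta\neq0$ for all other nonzero $\bar n_k$, and with $\theta_i\ne0$ if $i\in D$. Such $\theta$ are dense in $\bar n_i^\perp$. For $k\ne i$ put
\[
\phi_k=\begin{cases}\sign(\bar n_k\cdot\theta)&\bar n_k\ne0,\\ \tanh(w_{k,R}\cdot x_R)&\bar n_k=0,\end{cases}
\qquad\beta=\sum_{k\in D\setminus\{i\}}w_{ik}\phi_k+w_{i,R}\cdot x_R .
\]
The $\phi_k$ are the same in both models. So is $v=\sum_{j\in D}n_{ij}^2/\omega_j$, by \eqref{eq:tanhnull}. We claim that $\beta=\beta'$.

Substituting $x_D=\Omega_Dt+z$ in \eqref{eq:m} gives
\begin{equation}\label{eq:mz}
m(x_R,t)=\int J(x)\prod_{k\in R}\varphi_{\omega_k}(x_k-f_k(x))\prod_{k\in D}e^{t_kf_k(x)}\varphi_{\omega_k}(z_k-f_k(x))\,dz .
\end{equation}
Take $t=r\theta+s$ with $s$ fixed and $r\to\infty$. The integral is at least $e^{-O(r)}$, so the region $|z|>r^{2/3}$ is negligible. On the rest, $f_k(x)-\phi_k$ is exponentially small in $r$ for all $k\ne i$, while $y=w_i\cdot x$ does not depend on $r$. The determinant is affine in its $i$-th row, so $J$ converges uniformly there to a function $J_\infty(y)=\alpha_0+\alpha_1\sech^2y$ lying between positive constants. Therefore
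\[
m=(1+o(1))\,C_r\,\E\big[J_\infty(y)\,\chi(\tanh y)\big],\qquad y\sim\gauss(\bar n_i\cdot s+\beta,\ v).
\]
Here $\chi(b)=e^{t_ib}$ if $i\in D$, and $\chi(b)=\varphi_{\omega_i}(x_i-b)$ if $i\in R$. The factor $C_r=\prod_{k\in D\setminus\{i\}}e^{t_k\phi_k}\prod_{k\in R\setminus\{i\}}\varphi_{\omega_k}(x_k-\phi_k)$ is common to both models.

If $i\in D$, take $s=0$. By \eqref{eq:mm}, the ratio $\Psi_v(r\theta_i,\beta)/\Psi_v(r\theta_i,\beta')$ stays between positive constants. Then \eqref{eq:ratio} and $\Psi_v(-\lambda,a)=\Psi_v(\lambda,-a)$ give $\beta=\beta'$.

If $i\in R$, the two expectations agree for every $s$. Gaussian convolution is injective on bounded continuous functions, so
\[
J_\infty(y+\beta)\chi(\tanh(y+\beta))=J'_\infty(y+\beta')\chi(\tanh(y+\beta')).
\]
Both sides continue analytically off discrete sets. The left side has an essential singularity at $-\beta+\mathrm i\pi/2$, where the right side is holomorphic unless $\beta'=\beta$. The claim follows.

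Since $w_{ik}-w'_{ik}=q_kn_{ik}$, the claim says that
\[
\sum_{k\in D\cap\pa(i)}q_kn_{ik}\,\phi_k=0 ,
\]
and all coefficients here are nonzero. At $x_R=0$ only the sign functions remain. By the independence of triples, they jump across distinct hyperplanes of $\bar n_i^\perp$, so none of them can occur. The remaining functions $\tanh(w_{k,R}\cdot x_R)$ with $w_k\neq0$ are also linearly independent \citep{sussmann}: on a generic line their slopes differ in absolute value, and the steepest has the pole nearest the origin. So every parent of $i$ in $D$ is a root. Every node of $D$ has a child, and hence $D$ consists of roots.

\paragraph{Step 3: the equation for the roots.}
Now $f_k=0$ for $k\in D$, and \eqref{eq:mz} reads $m(x_R,t)=\E H(t+\Omega_D^{-1}Z_D)$, where
\[
H(u)=\big|\det\big(I-\mathrm{Diag}(\sech^2y_k)W_{RR}\big)\big|\prod_{k\in R}\varphi_{\omega_k}(x_k-\tanh y_k)
\]
and $y_k=\bar n_k\cdot u+w_{k,R}\cdot x_R$. The bounded function $H$ is the same for both models. Put $Q(\zeta)=\sum_{j\in D}q_j\zeta_j^2$. Taking Fourier transforms of tempered distributions in \eqref{eq:mm} gives
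\[
\big(e^{-\zeta^\top\Omega_D^{-1}\zeta/2}-e^{-\zeta^\top\Omega_D'^{-1}\zeta/2}\big)\hat H=0 .
\]
The multiplier is $Q$ times a smooth function without zeros. So $Q\hat H=0$, that is, $\sum_jq_j\partial_j^2H=0$.

Now $\log H$ is $\sum_kx_k\tanh(y_k)/\omega_k$ plus terms whose first two derivatives in $u$ are bounded uniformly in $x_R$. Hence
\[
Q\Big(\sum_{k\in R}\frac{x_k}{\omega_k}\sech^2(y_k)\,\bar n_k\Big)=O(1+|x_R|).
\]
Let $i\ne k$ have $\bar n_i,\bar n_k\ne0$; these nodes are not roots, so they lie in $R$. Take $x_i=\lambda\omega_i$, $x_k=\lambda\omega_k$ and the other coordinates zero. By pairwise independence we can choose $u$ with $y_i=y_k=0$. Letting $\lambda\to\infty$ gives $Q(\bar n_i+\bar n_k)=0$. With \eqref{eq:tanhnull}, this yields $\sum_jq_jn_{ij}n_{kj}=0$ for all $i,k$, which is \eqref{eq:roots}.

\paragraph{Step 4: sufficiency.}
Assume the conditions in (b), and again make the sink variances agree. Then $L=\Omega\Omega'^{-1}$ rescales only roots, so $Lf=f$ and $f'(x)=f(Lx)$. It follows that $LT'(x)=T(Lx)$, so Assumption~\ref{as:model} holds automatically for $f'$, and $F'(z)=F(Lz)$. Also $F(z)$ depends only on $Wz$, because $T(x+a)=T(x)+a$ when $Wa=0$. The Gaussian vectors $W(Z+\Omega t)$ and $WL(Z'+\Omega't)$ have the same mean, and their covariances differ by the left side of \eqref{eq:roots}. By \eqref{eq:K}, $K'=K$. \qed

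\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

The errors cancel in the ratio defining $\Gamma_{ij}$, and $\Omega$ is diagonal. So the logarithm of the ratio is
\[
K(\lambda e_i+\sigma e_j)-K(\lambda e_i)-K(\sigma e_j).
\]
Since $|F_j|\le1$, we have $|K(\sigma e_j)|\le s$. If $w_i=0$, then $F_i=0$ and \eqref{eq:K} gives $\Gamma_{ij}\ge-2s$.

Otherwise $v_i\in[B^{-3},B^3]$. Put $\psi(a)=\log\Psi_{v_i}(\lambda,a)-\lambda$, which is increasing and nonpositive. With $a=\sigma w_{ij}\omega_j$, equation \eqref{eq:K} and $|w_i\cdot F|\le B$ give
\begin{gather*}
\psi(a-B)-s\le K(\lambda e_i+\sigma e_j)-\lambda\le\psi(a+B)+s,\\
\psi(-B)\le K(\lambda e_i)-\lambda\le0 .
\end{gather*}
We have $1-\tanh y\le2e^{-2y}$, and $\Pr(\xi\ge y)\ge e^{-y^2-2}$ for $y\ge0$. Restricting the expectation to $\sqrt{v_i}\,\xi\ge B+\frac12\log\lambda$ gives
\[
\psi(-B)\ge-4-B^3\big(B+\tfrac12\log\lambda\big)^2\ge-4-21B^5\ge-s .
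\]
If $w_{ij}=0$, then $a=0$ and $\Gamma_{ij}\ge-3s$. If $w_{ij}\ne0$, one choice of $\sigma$ has $a+B\le-s/(2B^2)$. Splitting according to the sign of the argument of $\tanh$,
\[
e^{\psi(a+B)}\le e^{-s^2/(8B^7)}+e^{-\lambda}=2e^{-10s}.
\]
Hence $\Gamma_{ij}\le-10s+\log2+3s\le-6s$.

It remains to estimate $O(d^2)$ expectations $\E e^{t\cdot Y}$, where $t$ has at most two nonzero entries and $|t|=O(B^7)$. Each is at least $1$, since $\E Y=0$. Also $\E e^{2t\cdot Y}\le\exp(4B|t|^2+2\|t\|_1)=e^{O(B^{15})}$. By Chebyshev's inequality, the mean of a block of $e^{O(B^{15})}$ samples has relative error at most $1/2$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, the medians over $O(\log(d/\delta))$ blocks all have this accuracy with probability $1-\delta$. Every $\Gamma_{ij}$ is then known to within $3\log2<s$, and thresholding at $-9s/2$ returns $\gr$. \qed

\end{document}
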